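# A short proof of Pearl's calculus of intervention for acyclic causal diagrams

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper gives a short, self-contained proof of the three inference rules of Pearl (1995, Theorem 3), now known as the do-calculus, for acyclic structural equations with independent disturbances. A shortest-path argument turns $d$-separation into two disjoint groups of equations. The probability of the conditioning event then has one factor for each group, and each rule says that the second factor cancels. The proof uses no intervention nodes and does not assume that $d$-separation implies conditional independence. For discrete variables and conditioning events of positive probability, it relies on no earlier result. For variables and disturbances in standard Borel spaces, the rules follow as statements about common versions of conditional distributions, using only the existence of such distributions.

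*Some key words*: Causal inference; $d$-separation; Do-calculus; Structural equations.

## 1. INTRODUCTION

The main theorem of Pearl (1995) gives three graphical conditions under which an observation may be ignored, an action may be treated as an observation, or an action may be ignored. Our purpose is to prove this theorem from the definitions with as little apparatus as possible.

The idea can be seen in a small example, whose diagram is that of Pearl's Fig. 3. A patient's unrecorded frailty, $U$, affects a triage score, $W$, and an outcome, $Y$. The score guides a treatment, $Z$, which also affects the outcome. Thus

$$W=f_W(U,\varepsilon_W),\qquad Z=f_Z(W,\varepsilon_Z),\qquad Y=f_Y(Z,U,\varepsilon_Y),$$

where the variables are discrete and $U,\varepsilon_W,\varepsilon_Z,\varepsilon_Y$ are independent. To check whether the values $y,z,w$ occur, we may insert $z$ and $w$ on the right-hand sides and see whether the equations return $y,z,w$. The equation for $Z$ then shares no random quantity with the other two, so

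$$\operatorname{pr}(y,z,w)=\operatorname{pr}\{f_Y(z,U,\varepsilon_Y)=y,\ f_W(U,\varepsilon_W)=w\}\ \operatorname{pr}\{f_Z(w,\varepsilon_Z)=z\}.$$

The second factor cancels from $\operatorname{pr}(y\mid z,w)$. Imposing the treatment $z$ merely replaces that factor by 1. Given the score, therefore, imposing the treatment and observing it lead to the same distribution of $Y$.

The general proof has three steps.

(i) From $d$-separation, obtain two disjoint sets of nodes, one containing $Y$ and the other $Z$, which receive outside input only from conditioning variables.

(ii) Show that the second set contributes a factor that cancels.

(iii) Check that the two sides of each rule differ only in that factor.

Section 2 gives the definitions. Section 3 states steps (i) and (ii) as lemmas and describes their antecedents, the closest being the work of Heymann, De Lara & Chancelier (2021). Section 4 states the rules, first for discrete variables and then for standard Borel spaces, and § 5 compares the argument with earlier ones. Appendix 1 contains the entire proof for discrete variables, both lemmas included. Appendix 2 supplies the one further step needed for conditioning on events of probability zero.

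## 2. GRAPHS AND STRUCTURAL EQUATIONS

### 2·1. *Graphs and separation*

All graphs are finite, directed and acyclic. An arrow $a\to b$ has tail $a$ and head $b$. The ancestors of a set $W$ are the members of $W$ and all nodes having a directed path to one of them. A path may follow arrows in either direction but does not repeat a node. An interior node of a path is a collider if both adjacent arrows of the path point to it.

DEFINITION 1 (*$d$-separation*). *Let $Y$, $Z$ and $W$ be disjoint sets of nodes in a graph $H$. A path is open given $W$ if all its colliders are ancestors of $W$ and none of its other nodes is in $W$. We write $(Y\perp\!\!\!\perp Z\mid W)_H$ if no path from $Y$ to $Z$ is open given $W$.*

This is Definition 1 of Pearl (1995). Requiring also that paths with repeated nodes be blocked could only strengthen the hypotheses below.

### 2·2. *Equations and interventions*

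Let $G$ have nodes $V_1,\ldots,V_n$, observed or latent, numbered so that parents precede children. A causal model $M$ over $G$ is a system

$$V_i=f_i(PA_i,\varepsilon_i)\qquad(i=1,\ldots,n),\tag{1}$$

where $PA_i$ lists the parents of $V_i$, the $f_i$ are measurable, and the disturbances $\varepsilon_i$ are mutually independent with arbitrary distributions. A function $f_i$ may ignore some of its arguments. We write $\varepsilon_S$ for the disturbances of a set $S$ of nodes. Until § 4·4 the $V_i$ are discrete, as in Pearl's formulae.

DEFINITION 2 (*intervention*). *For a set $X$ of nodes and a value $x$, the model $M_x$ is obtained by replacing $f_i$ with the constant $x_i$ for each $V_i\in X$. Probabilities in $M_x$ are written $\operatorname{pr}(\,\cdot\mid\check x)$, and*

$$\operatorname{pr}(y\mid\check x,w)=\operatorname{pr}(y,w\mid\check x)/\operatorname{pr}(w\mid\check x).$$

Note that $M_x$ is again a causal model over $G$.

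## 3. SPLITTING A CAUSAL MODEL

### 3·1. *Splitting the graph*

We look for groups of equations that can be solved separately once the values of a set $C$ are supplied.

DEFINITION 3 (*splitting*). *A set $S$ of nodes is $C$-closed in a graph if every parent of a member of $S$ lies in $S\cup C$. A pair $(S,T)$ splits $C$ if $S$ and $T$ are disjoint, both are $C$-closed, and $C\subseteq S\cup T$.*

Unions and intersections of $C$-closed sets are $C$-closed. The sets $S$ and $T$ need not exhaust the graph.

LEMMA 1. *If $(Y\perp\!\!\!\perp Z\mid W)_H$, then some pair $(S,T)$ with $Y\subseteq S$ and $Z\subseteq T$ splits $W$ in $H$.*

The statement is known. It is one direction of the equivalence between $d$-separation and topological separation (De Lara, Chancelier & Heymann, 2021, Theorem 5 and Proposition 6). Related descriptions of $d$-separation are given by Lauritzen et al. (1990), Darwiche (2009, Ch. 4) and Henson, Lal & Pusey (2014).

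Our proof uses a variant of the reachability procedures of Geiger, Verma & Pearl (1990) and Shachter (1998). In this variant, the moves allowed from a node do not depend on how the node was reached. A shortest route is therefore automatically a path, and no collider has to be repaired.

### 3·2. *Splitting the disturbances*

Fix a value $c$ of a set $C$. On the right-hand sides of (1), replace every member of $C$ by its value in $c$. Keep all $n$ equations, including those for $C$, and denote their solution by $V^*$. For a set $S$ of nodes, let

$$E_S=\{V_i^*=c_i\text{ for all }V_i\in C\cap S\}.$$

LEMMA 2. *In a causal model over $G$ with discrete variables, suppose that $(S,T)$ splits $C$ in $G$, that $Y\subseteq S\setminus C$, and that $\operatorname{pr}(c)>0$. Then*

$$\operatorname{pr}(y\mid c)=\operatorname{pr}(Y^*=y\mid E_S).\tag{2}$$

*The right-hand side involves only the equations and disturbances for $S$, and the part of the condition $C=c$ that concerns $S$ and its parents.*

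The substitution defining $V^*$ is the node-splitting of Richardson & Robins (2013), applied here to the conditioning variables. Factorising a conditioning event in the space of disturbances is an idea used by Pearl & Dechter (1996) and Heymann et al. (2021). In communication complexity it is known as the rectangle property (Kushilevitz & Nisan, 1997, Ch. 1).

## 4. THE CALCULUS OF INTERVENTION

### 4·1. *Notation*

As in Pearl (1995), an overline in a subscript of $G$ removes the arrows entering a set, and an underline removes those leaving it. Thus $G_{\overline X\underline Z}$ has no arrows into $X$ or out of $Z$. The set $Z(W)$ is what remains of $Z$ after discarding the ancestors of $W$ in $G_{\overline X}$.

### 4·2. *The three rules*

THEOREM 1 (Pearl, 1995, Theorem 3). *Consider a causal model over $G$ with discrete variables, and let $X,Y,Z,W$ be disjoint sets of nodes. The following hold whenever the conditioning events on both sides have positive probability.*

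*Rule 1 (ignoring an observation):*

$$\operatorname{pr}(y\mid\check x,z,w)=\operatorname{pr}(y\mid\check x,w)\quad\text{if }(Y\perp\!\!\!\perp Z\mid X,W)_{G_{\overline X}}.\tag{3}$$

*Rule 2 (treating an action as an observation):*

$$\operatorname{pr}(y\mid\check x,\check z,w)=\operatorname{pr}(y\mid\check x,z,w)\quad\text{if }(Y\perp\!\!\!\perp Z\mid X,W)_{G_{\overline X\underline Z}}.\tag{4}$$

*Rule 3 (ignoring an action):*

$$\operatorname{pr}(y\mid\check x,\check z,w)=\operatorname{pr}(y\mid\check x,w)\quad\text{if }(Y\perp\!\!\!\perp Z\mid X,W)_{G_{\overline X\,\overline{Z(W)}}}.\tag{5}$$

The proof is in Appendix 1. In each case Lemma 1 supplies a set $S$ that contains $Y$ and avoids $Z$, so that acting on $Z$ leaves the equations for $S$ intact. It remains to see that a split survives when the arrows removed at $Z$ are put back. In Rule 2 these arrows leave conditioning variables, and such arrows never spoil closedness. In Rule 3 they enter nodes that can be dropped from $T$.

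### 4·3. *The role of $Z(W)$: An example*

Take $X$ empty and consider $Y\leftarrow U\to Z$, with $W$ an isolated node. Rule 3 removes the arrow $U\to Z$, after which $S=\{Y,U\}$ and $T=\{Z,W\}$ split $W$. Once $Z$ is dropped from $T$, the pair splits $W$ in the original graph too.

Now add an arrow $Z\to W$. The node $Z$ can no longer be dropped, because the equation for $W$ needs it. The conclusion of Rule 3 can indeed fail. If $U$ is a fair binary variable and every other variable copies its parent, then $Y=1$ has probability $1$ given $W=1$, but this conditional probability becomes $\tfrac12$ when $Z$ is set to $1$. This is why (5) retains the arrows into ancestors of $W$.

### 4·4. *Variables that need not be discrete*

For continuous variables, conditional distributions are determined only up to null sets, and the rules can fail pointwise for badly chosen versions (Chen, 2026, Example 2.2). The appropriate assertion, following Forré (2021) and Chen (2026, Theorem 3.7), is that a single probability kernel serves for both sides.

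THEOREM 2. *Consider a causal model over $G$ whose variables and disturbances take values in standard Borel spaces. Let $X,Y,Z,W$ be disjoint and fix $x$.*

(i) *Under the graphical condition in (3), one kernel $Q(w;\cdot)$ is a conditional distribution of $Y$ in $M_x$ both given $W=w$ and given $(Z,W)=(z,w)$.*

(ii) *Under the graphical condition in (4), one kernel $Q(z,w;\cdot)$ is a conditional distribution of $Y$ given $(Z,W)=(z,w)$ in $M_x$ and, for every $z$, of $Y$ given $W=w$ in $M_{x,z}$.*

(iii) *Under the graphical condition in (5), one kernel $Q(w;\cdot)$ is a conditional distribution of $Y$ given $W=w$ in $M_x$ and in every $M_{x,z}$.*

No densities or positivity conditions are assumed. The proof, in Appendix 2, differs from that of Theorem 1 only in Lemma 2.

## 5. DISCUSSION

The contribution of this paper is the proof; the rules themselves are known. The argument is confined to acyclic models, as is Pearl's theorem. With feedback, even Rule 1 needs further assumptions (Neal, 2000).

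One extension is immediate. The comparisons of models in Appendix 1 use only that the equations for $S$ are unchanged. Hence, under the condition of Rule 2, $\operatorname{pr}(y\mid\check x,z,w)$ is unaffected when the functions for $Z$ are replaced by any others with the same arguments, provided it remains defined. The same holds for $\operatorname{pr}(y\mid\check x,w)$ under the condition of Rule 3. Invariance statements of this kind go back to Spirtes, Glymour & Scheines (1993, Theorem 7.1).

In comparing proofs, the results they import must be counted. Rule 1 with $X$ empty already says that $d$-separation implies conditional independence, so a proof that cites this fact cites part of the theorem. Earlier proofs take the following routes.

(a) *Intervention nodes.* Pearl (1995) and Tucci (2013) cite the $d$-separation theorem and enlarge the model with nodes that switch interventions on and off. For Rule 3 they need a further analysis of paths, due in Pearl's paper to Galles, to carry the condition in (5) over to the enlarged graph. The treatment of general spaces by Forré (2021) and Chen (2026) also uses such nodes, together with a global Markov property for an asymmetric notion of conditional independence.

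(b) *Potential outcomes.* Malinsky, Shpitser & Richardson (2019, Proposition 8) give a brief derivation. It rests on a cited Markov property for split-node graphs, a monotonicity property, and a translation of the three graphical conditions, which are their Propositions 3–7.

(c) *String diagrams.* Yin & Zhang (2022) prove specialised rules in a free Markov category. They then show that these imply the truncated factorisation, from which the full rules can in principle be derived.

(d) *Topological separation.* Heymann et al. (2021), whose approach is nearest to ours, prove a single independence rule for a wider class of models, on a countable sample space, and encode actions by an added intervention variable. The link with $d$-separation is made through an algebra of binary relations in two companion papers (Chancelier, De Lara & Heymann, 2021; De Lara et al., 2021), which also cover the converse and more general graphs.

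The present proof examines a path once and uses independence once. It needs no enlarged graph, moral graph, recursive factorisation or axioms of conditional independence. The two lemmas that yield the $d$-separation theorem yield Rules 2 and 3 just as directly, under Pearl's original graphical conditions. It is in this sense that we regard it as simpler than the proofs known to us.

## APPENDIX 1

### *Proof of Theorem 1*

*Proof of Lemma 1.* Let $A$ be the set of ancestors of $W$ in $H$. For each arrow $a\to b$ with $a\notin W$, allow a backward move from $b$ to $a$ and, if $b\in A$, a forward move from $a$ to $b$. Let $S$ and $R$ be the sets of nodes reachable by zero or more moves from $Y$ and from $Z$, respectively. The backward moves make both sets $W$-closed.

Suppose that $S$ and $R$ meet. Take two sequences of moves, from $Y$ and from $Z$, that end at a common node and have the least total length. By minimality, neither repeats a node and they share only their last, so together they form a path from $Y$ to $Z$. Each collider on this path was entered by a forward move, and so lies in $A$. Every other node is an endpoint or the tail of an arrow used in a move, and so lies outside $W$. The path is open, a contradiction. Hence $S\cap R=\varnothing$.

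The set $A\setminus S$ is also $W$-closed: if $b\in A\setminus S$ has a parent $a\notin W$, then $a\in A$, and $a\notin S$ because the move from $a$ to $b$ is allowed. Since $W\subseteq A$, we may take $T=R\cup(A\setminus S)$. $\square$

*Proof of Lemma 2.* Fix values of the disturbances for which $C=c$ or $C^*=c$. If $V$ and $V^*$ agree before index $i$, then the parents of $V_i$ in $C$ take the values prescribed by $c$. So $f_i$ receives the same arguments in both systems, and $V_i=V_i^*$. By induction, $V=V^*$. As $C\subseteq S\cup T$, it follows that

$$\{Y=y,\ C=c\}=\{Y^*=y,\ C^*=c\}=\{Y^*=y\}\cap E_S\cap E_T.$$

Since $S$ is $C$-closed, its starred variables are computed from $\varepsilon_S$ and the substituted constants by the equations for $S$ alone. The same holds for $T$. The two sets are disjoint, so $\varepsilon_S$ and $\varepsilon_T$ are independent, and

$$\operatorname{pr}(y,c)=\operatorname{pr}(Y^*=y,\ E_S)\,\operatorname{pr}(E_T).$$

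Dividing this equation by its sum over $y$ gives (2). $\square$

*Proof of the rules.* We may assume that $X$ is empty, on replacing $M$, $G$ and $W$ by $M_x$, $G_{\overline X}$ and $X\cup W$. Indeed, $M_x$ is a model over $G_{\overline X}$ in which the condition $X=x$ always holds, and $Z(W)$ is unchanged because $X$ has no parents in that graph.

Apply Lemma 1 to the graph named in the rule. This gives a pair $(S,T)$ that splits $W$ in that graph, with $Y\subseteq S$ and $Z\subseteq T$. Since $S\cap Z=\varnothing$, the models $M$ and $M_z$, both over $G$, have the same equations and disturbances for $S$.

(i) In Rule 1 the graph is $G$. As $Z\subseteq T$, the pair also splits $Z\cup W$. The members of $S$ and their parents lie in $S\cup W$, which avoids $Z$. So Lemma 2 gives the same value for $\operatorname{pr}(y\mid z,w)$ as for $\operatorname{pr}(y\mid w)$.

(ii) In Rule 2 the arrows missing from $G$ have their tails in $Z$, so $(S,T)$ splits $Z\cup W$ in $G$. By Lemma 2, the probability of $y$ given $(z,w)$ is the same in $M$ and $M_z$. In $M_z$ the condition $Z=z$ always holds, so this probability is $\operatorname{pr}(y\mid\check z,w)$.

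(iii) In Rule 3, let $A$ be the set of ancestors of $W$ in $G$. It contains $W$ and all parents of its members, so $(S,T\cap A)$ still splits $W$. The arrows missing from $G$ have their heads in $Z(W)=Z\setminus A$, outside both sets, so this pair splits $W$ in $G$ too. By Lemma 2, the probability of $y$ given $w$ is the same in $M$ and $M_z$. $\square$

## APPENDIX 2

### *Proof of Theorem 2*

We use the existence of conditional distributions depending measurably on a parameter, in the following form. Let $\mu(t;du)$ be a probability kernel and $g(t,u)$ a measurable map, all spaces being standard Borel. Then there is a probability kernel $\mu'(t,v;du)$ which, for every $t$, is a conditional distribution of $u$ given $g(t,u)=v$ under $\mu(t;\cdot)$. This is Theorem 1.25 of Kallenberg (2017), applied to the joint distribution of $g(t,u)$ and $u$.

LEMMA 3. *In the setting of Theorem 2, suppose that $(S,T)$ splits $C$ in $G$ and that $Y\subseteq S\setminus C$. Let $D$ consist of the members of $C$ that are in $S$ or are parents of members of $S$. Then $Y$ has a conditional distribution given $C$ of the form $Q(D;\cdot)$, where $Q$ is constructed from the set $D$ and the equations and disturbance distributions for $S$ alone.*

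*Proof.* Write $C^k$ and $D^k$ for the members of $C$ and $D$ with index at most $k$. The identity $V=V^*$ on $\{C=c\}$, established in the proof of Lemma 2, holds for every $c$ and does not require discreteness. It gives

$$V_k=g_k(D^{k-1},\varepsilon_S)\quad(V_k\in S),\qquad V_k=g_k(C^{k-1},\varepsilon_T)\quad(V_k\in T),$$

where the measurable maps $g_k$ are composed from the equations for $S$ and for $T$, respectively.

Let $\mu_0$ be the distribution of $\varepsilon_S$. If $V_k\in C\cap S=D\cap S$, let the kernel $\mu_k(d^{k-1},v_k;\cdot)$ be a conditional distribution of $u$ given $g_k(d^{k-1},u)=v_k$ under $\mu_{k-1}(d^{k-1};\cdot)$. Otherwise put $\mu_k=\mu_{k-1}$. These kernels are chosen using only the data listed in the lemma. Define $\nu_k(c^k;\cdot)$ in the same way from $T$.

We claim that, given $C^k$, the pair $(\varepsilon_S,\varepsilon_T)$ has conditional distribution $\mu_k\otimes\nu_k$. For $k=0$ this is the independence of the disturbances. Assume it for $k-1$. If $V_k\notin C$, nothing changes. If $V_k\in C\cap S$, then $\nu_k=\nu_{k-1}$. Take bounded measurable functions $\phi,a,b$, write $\nu(b)$ for $\int b\,d\nu$, and suppress the arguments belonging to $C^{k-1}$. Then, almost surely,

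$$\begin{aligned}
E\{\phi(V_k)\,a(\varepsilon_S)\,b(\varepsilon_T)\mid C^{k-1}\}
&=\nu_{k-1}(b)\int\phi\{g_k(u)\}\,a(u)\,\mu_{k-1}(du)\\
&=\nu_{k-1}(b)\int\phi\{g_k(u)\}\,\mu_k\{g_k(u);a\}\,\mu_{k-1}(du)\\
&=E\{\phi(V_k)\,\mu_k(V_k;a)\,\nu_k(b)\mid C^{k-1}\}.
\end{aligned}$$

The first and last equalities use the induction hypothesis, and the middle one uses the definition of $\mu_k$. This proves the claim for $k$. The case $V_k\in C\cap T$ is symmetric.

In particular, $\mu_n(D;\cdot)$ is a conditional distribution of $\varepsilon_S$ given $C$. Collecting the maps $g_k$ for $V_k\in Y$ gives $Y=g_Y(D,\varepsilon_S)$. Take $Q(d;\cdot)$ to be the image of $\mu_n(d;\cdot)$ under $g_Y(d,\cdot)$. $\square$

Now repeat the proof of the rules in Appendix 1, with Lemma 3 in place of Lemma 2. In each of (i)–(iii), the two applications of the lemma have the same sets $S$ and $D$ and the same equations and disturbances for $S$. One kernel $Q$ therefore serves for both, and in (ii) and (iii) it serves for all the models $M_z$ at once. Finally, a variable held constant by an intervention is removed from the conditioning set by evaluating $Q$ at that constant. This applies to $X$ throughout and to $Z$ in (ii), and gives the three assertions of Theorem 2. $\square$

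## REFERENCES

CHANCELIER, J.-P., DE LARA, M. & HEYMANN, B. (2021). Conditional separation as a binary relation. A Coq assisted proof. arXiv:2108.03018.

CHEN, L. (2026). Notes on Forré's notion of conditional independence and causal calculus for continuous variables. arXiv:2603.24333.

DARWICHE, A. (2009). *Modeling and Reasoning with Bayesian Networks*. Cambridge: Cambridge University Press.

DE LARA, M., CHANCELIER, J.-P. & HEYMANN, B. (2021). Topological conditional separation. arXiv:2108.03096.

FORRÉ, P. (2021). Transitional conditional independence. arXiv:2104.11547.

GEIGER, D., VERMA, T. S. & PEARL, J. (1990). Identifying independence in Bayesian networks. *Networks* **20**, 507–34.

HENSON, J., LAL, R. & PUSEY, M. F. (2014). Theory-independent limits on correlations from generalised Bayesian networks. arXiv:1405.2572.

HEYMANN, B., DE LARA, M. & CHANCELIER, J.-P. (2021). Causal inference theory with information dependency models. arXiv:2108.03099.

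KALLENBERG, O. (2017). *Random Measures, Theory and Applications*. Cham: Springer.

KUSHILEVITZ, E. & NISAN, N. (1997). *Communication Complexity*. Cambridge: Cambridge University Press.

LAURITZEN, S. L., DAWID, A. P., LARSEN, B. N. & LEIMER, H. G. (1990). Independence properties of directed Markov fields. *Networks* **20**, 491–505.

MALINSKY, D., SHPITSER, I. & RICHARDSON, T. (2019). A potential outcomes calculus for identifying conditional path-specific effects. In *Proc. 22nd Int. Conf. Artificial Intelligence and Statistics*, PMLR **89**. arXiv:1903.03662.

NEAL, R. M. (2000). On deducing conditional independence from $d$-separation in causal graphs with feedback. *J. Artif. Intel. Res.* **12**, 87–91.

PEARL, J. (1995). Causal diagrams for empirical research (with Discussion). *Biometrika* **82**, 669–710.

PEARL, J. & DECHTER, R. (1996). Identifying independencies in causal graphs with feedback. In *Proc. 12th Conf. Uncertainty in Artificial Intelligence*, pp. 420–6. San Francisco, CA: Morgan Kaufmann.

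RICHARDSON, T. S. & ROBINS, J. M. (2013). Single world intervention graphs (SWIGs): A unification of the counterfactual and graphical approaches to causality. Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

SHACHTER, R. D. (1998). Bayes-ball: The rational pastime. In *Proc. 14th Conf. Uncertainty in Artificial Intelligence*, pp. 480–7. San Francisco, CA: Morgan Kaufmann.

SPIRTES, P., GLYMOUR, C. & SCHEINES, R. (1993). *Causation, Prediction, and Search*. New York: Springer-Verlag.

TUCCI, R. R. (2013). Introduction to Judea Pearl's do-calculus. arXiv:1305.5506.

YIN, Y. & ZHANG, J. (2022). Markov categories, causal theories, and the do-calculus. arXiv:2204.04821.
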